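# Learning from Data of Variable Quality without Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Crammer, Kearns and Wortman on empirical risk minimization from piles of data with different rates of label noise. The uniform convergence theory behind the original proof is replaced by the expansion of a single product, followed by Markov's inequality. The theorem is obtained in full, with an explicit constant.

## 1 Introduction

A learner holding several piles of labeled examples, some noisier than others, must decide how many of them to use. Crammer, Kearns and Wortman [1] guide this decision with a computable bound on the error of empirical risk minimization for each prefix of the piles. This bound is their Theorem 2, which we take as their main result. Its proof is brief because the hard step, uniform convergence of observed errors over a class of finite VC dimension, is quoted from VC theory [2]. The later theory of multiple sources [3] also builds on existing uniform convergence bounds. A simpler proof therefore has to simplify this step, and has to do so for examples that are not identically distributed.

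The shortest complete argument we know for this step is symmetrization of an exponential moment; see [4, Section 5.2] for a recent version. One introduces a ghost sample through Jensen's inequality, exchanges the two samples using random signs, conditions on the pooled data, and applies a sub-Gaussian estimate to each pattern on the $2n$ points. Markov's inequality and the Sauer–Shelah lemma [5, 6] then finish the proof. Among the alternatives, Catoni [7] permutes a larger shadow sample, and Csikós and Mustafa [8] treat finite set systems by Chernoff bounds and an induction over nested samples.

In this paper we replace everything that precedes Markov's inequality by one display, Eq. (1). It expands a product over the examples into a sum over patterns, and then uses only the fact that a pattern produced by a given function is produced by some function. No double sample, random signs, Jensen's inequality or concentration theorem is needed. To our knowledge this argument is new, although its objects are familiar. The product is the capital of a gambler, as in [9], and Reeve [10] controls a related product over half-lines by a reverse martingale. The averaging operator is the standard noise operator on a product space [11]. The remaining steps are not new: the counting lemma is classical, and the bias computation and final comparison are those of [1]. We prove them all, so nothing below rests on a citation.

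## 2 Estimating the Biases of Many Coins

The building block in [1] is Hoeffding's inequality for one coin. Ours is a bound for a whole class of coins, all determined by the same observations. It is applied to classification in Section 3.

### 2.1 Problem Description

Let $z_1,\ldots,z_n$ be independent observations, possibly with different distributions, and let $\mathcal G$ be a class of measurable $\{0,1\}$-valued functions. We view $g(z_j)$ as the $j$th flip of coin $g$, and write

$$u_j(g)=\mathrm E[g(z_j)]-g(z_j)\in[-1,1].$$

We want to bound $\frac1n\sum_j u_j(g)$ for all $g$ at once.

The *pattern* of $g$ is the set $\{j: g(z_j)=1\}$. For $R\subseteq\{1,\ldots,n\}$, define the following functions of $(z_1,\ldots,z_n)$:

$$I_{g,R}=\prod_{j\in R}g(z_j)\prod_{j\notin R}\bigl(1-g(z_j)\bigr),\qquad I_R=\max_{g\in\mathcal G}I_{g,R}.$$

The first indicates that $g$ has pattern $R$, and the second that some coin does. Thus $\sum_R I_R$ is the number of patterns on the sample, which we suppose is always at most $S$.

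As usual in VC theory, a measurability condition is needed. We assume that each $I_R$ is measurable, which is automatic for countable classes. Measurability for the completed measure also suffices, since $I_R$ can then be replaced by a measurable upper bound equal to it almost surely. All logarithms are natural.

### 2.2 Expanding a Product

Fix $\lambda\in[0,1]$. For a function $F$ of the sample, let

$$Q_jF=(1-\lambda)F+\lambda\,\mathrm E_jF,$$

where $\mathrm E_j$ integrates out $z_j$ and holds the other observations fixed. Let $Q_R$ be the composition of the $Q_j$ over $j\in R$. These operators preserve pointwise inequalities and, by independence, expectations. On a product of functions of separate observations, $Q_j$ changes only the $j$th factor.

Since $Q_jg(z_j)=g(z_j)+\lambda u_j(g)$, for every sample and every $g\in\mathcal G$ we have

$$
\prod_{j=1}^n\bigl(1+\lambda u_j(g)\bigr)
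=\prod_{j=1}^n\Bigl(Q_jg(z_j)+\bigl(1-g(z_j)\bigr)\Bigr)
=\sum_R Q_RI_{g,R}
\;\le\;\sum_R Q_RI_R. \tag{1}
$$

The right side does not depend on $g$. It is nonnegative, and its expectation is $\mathrm E\sum_R I_R\le S$. By Markov's inequality, it is at most $S/\delta$ with probability at least $1-\delta$.

Now choose $\lambda=\sqrt{\log(S/\delta)/n}$. We claim that, with this probability, $\frac1n\sum_j u_j(g)\le2\lambda$ for all $g$. This is trivial if $\lambda>1/2$. Otherwise we use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, which holds because the difference vanishes at $0$ and has derivative $t(1+2t)/(1+t)$. Taking logarithms in Eq. (1) gives

$$\lambda\sum_{j=1}^n u_j(g)-\lambda^2n\;\le\;\log(S/\delta)\;=\;\lambda^2n,$$

which is the claim. We record the result.

**Theorem 1** *Let $z_1,\ldots,z_n$ be independent, and suppose $\mathcal G$ has at most $S$ patterns on every sample. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

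$$\frac1n\sum_{j=1}^n\bigl(\mathrm E[g(z_j)]-g(z_j)\bigr)\le2\sqrt{\frac{\log(S/\delta)}{n}}.$$

A small case shows why the argument works. A direct union bound over patterns fails because coins with the same pattern can have different biases. Take $n=2$ and $\lambda=1$, and write $g_j=g(z_j)$ and $p_j=\mathrm E[g_j]$. The product in Eq. (1) is then

$$(1-g_1)(1-g_2)+p_1(1-g_2)+(1-g_1)p_2+p_1p_2.$$

Each term is the indicator of one of the four patterns, with the positions of the heads integrated out. The biases enter only through these integrals, so enlarging the indicators removes all dependence on $g$.

## 3 Classification with Varying Label Noise

We now recall the setting of [1]. There is a target $f:X\to\{0,1\}$, a distribution $P$ on $X$, and $K$ piles $N_1,\ldots,N_K$ of independent examples. Pile $N_m$ has $n_m$ examples $(x,y)$, where $x$ is drawn from $P$ and $y$ is $f(x)$ flipped independently with probability $\eta_m$. The size and average noise rate of the first $k$ piles are

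$$n_{1,k}=\sum_{m=1}^k n_m,\qquad \bar\eta_k=\sum_{m=1}^k\frac{n_m}{n_{1,k}}\,\eta_m.$$

The hypothesis class $\mathcal H$ need not contain $f$. We take its VC dimension $d$ to be at least $1$, since otherwise it has a single member and the theorem is trivial. The measurability condition of Section 2.1 is that the tuples of inputs on which $\mathcal H$ realizes a given labeling form a measurable set.

Let $e(h)=\Pr_P[h(x)\ne f(x)]$, let $\hat e_k(h)$ be the fraction of mistakes of $h$ on the first $k$ piles, and let $\hat h_k$ be any minimizer of $\hat e_k$ over $\mathcal H$. As in [1], let $e_1<\cdots<e_M$ be the values taken by $e$ on $\mathcal H$. The *error bound matrix* is

$$
\mathcal B(i,k)=\bar\eta_k|1-2e_i|+r_k,\qquad
r_k=c\sqrt{\frac{d\log(n_{1,k}/d)+\log(KM/\delta)}{n_{1,k}}}. \tag{2}
$$

The absolute constant $c$ is left unspecified in [1]; we show that any $c\ge4$ works. When $n_{1,k}<2d$ we read $\log(n_{1,k}/d)$ as $\log2$. Some such convention is implicit in the $\mathcal O$-notation of [1], since the term would otherwise vanish or become negative on small samples.

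The bound to be proved on $e(\hat h_k)$ is

$$\mathcal C(k)=\max\bigl\{e_i:\ e_i-\mathcal B(i,k)\le e_{i_k^*}+\mathcal B(i_k^*,k)\bigr\},\qquad i_k^*=\operatorname*{argmin}_i\{e_i+\mathcal B(i,k)\}.$$

### 3.1 Verifying the Error Bound Matrix

To use Theorem 1 we must count patterns. Let $\Phi_d(n)=\sum_{i=0}^d\binom ni$. A set $A\subseteq\{0,1\}^n$ *shatters* a set of coordinates if it realizes every binary vector on them. Suppose $A$ shatters no $d+1$ coordinates. The classical induction shows that $|A|\le\Phi_d(n)$.

If $n=0$ or $d=0$, then $|A|\le1$. Otherwise, let $A'\subseteq\{0,1\}^{n-1}$ consist of the vectors with at least one extension in $A$ by a last bit, and $A''$ of those with both. Then $A'$ shatters no $d+1$ coordinates. Also $A''$ shatters no $d$ coordinates, since $A$ would shatter these together with the last one. Hence

$$|A|=|A'|+|A''|\le\Phi_d(n-1)+\Phi_{d-1}(n-1)=\Phi_d(n).$$

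Applying this to the label vectors of $\mathcal H$ gives the counting lemma.

**Lemma 1 (Sauer–Shelah [5, 6])** *For any inputs $x_1,\ldots,x_n$, there are at most $\Phi_d(n)$ vectors $(h(x_1),\ldots,h(x_n))$ with $h\in\mathcal H$.*

Now let $\mathcal G$ consist of the indicators of $h(x)\ne y$ and of $h(x)=y$, for all $h\in\mathcal H$. On a given sample, the label vector of $h$ determines the patterns of both indicators. So $\mathcal G$ has at most $2\Phi_d(n_{1,k})$ patterns on the first $k$ piles. Apply Theorem 1 to each of the $K$ prefixes, with $\delta/K$ in place of $\delta$. With probability at least $1-\delta$, for all $k$ and all $h\in\mathcal H$,

$$
\bigl|\hat e_k(h)-\mathrm E[\hat e_k(h)]\bigr|\le\rho_k,\qquad\text{where }\ \rho_k=2\sqrt{\frac{\log\bigl(2K\Phi_d(n_{1,k})/\delta\bigr)}{n_{1,k}}}. \tag{3}
$$

We check that $\rho_k\le r_k$, writing $n=n_{1,k}$. If $n\ge2d$, then $(d/n)^d\Phi_d(n)\le(1+d/n)^n\le\exp(d)$, and so

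$$\log\bigl(2\Phi_d(n)\bigr)\le\log2+d+d\log(n/d)\le4d\log(n/d).$$

If $n<2d$, then $\log(2\Phi_d(n))\le(n+1)\log2\le4d\log2$. In both cases $c\ge4$ suffices.

It remains to compute the expectation in Eq. (3). A hypothesis makes a mistake on an example when it disagrees with $f$ or the label is flipped, but not both. In pile $N_m$ this has probability $e(h)+\eta_m(1-2e(h))$. Averaging over the examples,

$$
\mathrm E[\hat e_k(h)]=e(h)+\bar\eta_k\bigl(1-2e(h)\bigr). \tag{4}
$$

Eqs. (3) and (4) and the triangle inequality give the following.

**Lemma 2** *With probability at least $1-\delta$, for all $i$ and $k$, every $h\in\mathcal H$ with $e(h)=e_i$ satisfies $|e(h)-\hat e_k(h)|\le\mathcal B(i,k)$.*

### 3.2 Completing the Proof

Suppose the event of Lemma 2 occurs, and fix any $k$. Let $i$ be the index with $e(\hat h_k)=e_i$, and choose $h^*\in\mathcal H$ with $e(h^*)=e_{i_k^*}$. Because $\hat h_k$ minimizes the observed error,

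$$e_i-\mathcal B(i,k)\le\hat e_k(\hat h_k)\le\hat e_k(h^*)\le e_{i_k^*}+\mathcal B(i_k^*,k).$$

Thus $e_i$ belongs to the set whose maximum is $\mathcal C(k)$. This proves the main theorem of [1].

**Theorem 2** *Let $\mathcal H$ have VC dimension $d$, let $\delta\in(0,1)$, and define $\mathcal B$ and $\mathcal C$ as above with any $c\ge4$. With probability at least $1-\delta$, for all $k=1,\ldots,K$ and every minimizer $\hat h_k$ of $\hat e_k$,*

$$e(\hat h_k)\le\mathcal C(k).$$

*In particular, the choice $k^*=\operatorname{argmin}_k\mathcal C(k)$ yields error at most $\min_k\mathcal C(k)$.*

We add two remarks. First, the proof allows $r_k$ to be replaced by the smaller $\rho_k$, which does not involve $M$. The algorithm of [1] is unchanged, and running sums compute the matrix in Eq. (2) in $\mathcal O(KM)$ operations.

Second, Eqs. (3) and (4) do not require $e$ to take finitely many values. When $\bar\eta_k<1/2$, they turn $\hat e_k(\hat h_k)\le\hat e_k(h)$ into $(1-2\bar\eta_k)(e(\hat h_k)-e(h))\le2\rho_k$. So, without any discretization,

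$$e(\hat h_k)\le\inf_{h\in\mathcal H}e(h)+\frac{2\rho_k}{1-2\bar\eta_k}.$$

For a single noise rate, this use of Eq. (4) goes back to Angluin and Laird [12].

## 4 Further Research

Eq. (3) uses nothing about the examples except independence. It therefore also covers the agnostic setting announced at the end of [1], where pile $N_m$ is labeled by a function that disagrees with $f$ with probability at most $\epsilon_m$. In that setting Eq. (4) is replaced by $|\mathrm E[\hat e_k(h)]-e(h)|\le\sum_{m\le k}(n_m/n_{1,k})\epsilon_m$, and the same comparison gives the announced bound:

$$e(\hat h_k)\le\inf_{h\in\mathcal H}e(h)+2\sum_{m=1}^k\frac{n_m}{n_{1,k}}\epsilon_m+2\rho_k.$$

We have not optimized the constants. Like the bounds of [1], ours contain a factor $\log(n_{1,k}/d)$ that chaining is known to remove. We do not know whether an expansion like Eq. (1) can remove it as well.
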